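# A short proof of the tree-size/rank trade-off for Lovász-Schrijver refutations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pitassi and Segerlind showed that a small tree-like Lovász-Schrijver refutation implies a refutation of small rank. We give a short, self-contained proof of their theorem. Suppose that a system of linear inequalities in $n$ zero-one variables has a tree-like refutation of size $S$, where tree-like means that each derived inequality is lifted at most once, on one literal. Then its rank is at most $3\sqrt{n\ln S}$. This holds in each of $LS_0$, $LS$ and $LS_+$, with no bound on coefficients or fan-in. The proof keeps the refutation fixed and counts its long paths as one fractional point moves. It never restricts, transforms or combines refutations.

## 1 Introduction

The lift-and-project operators of Lovász and Schrijver [9] strengthen the linear relaxation of a zero-one program by adding valid inequalities. If the program is infeasible, they eventually produce $-1\ge 0$. The cost of such a refutation can be measured by the number of rounds, its *rank*, or by the number of inequalities, its *size*.

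Pitassi and Segerlind [11] related the two measures for tree-like refutations. Their trade-off turns linear rank bounds for Tseitin formulas, random linear equations and random CNFs [4, 1] into exponential tree-size bounds. In this article we prove the trade-off by a direct count.

### 1.1 Summary of results

Let $I$ be a system of linear inequalities in $n$ variables that includes the bounds $0\le X_i\le 1$ and has no zero-one solution. Fix one of $LS_0$, $LS$ and $LS_+$. Let $R$ be the rank of $I$ and let $S_T(I)$ be its tree-size (Definition 2.3). Theorem 3.4 states that

$$R\le 3\sqrt{n\ln S_T(I)}.$$

This is Theorem 3.10 of [11], with its stated constant. (We use the numbering of the ECCC report, whose calculation ends at the weaker bound $3\sqrt{2n\ln S}$.) For $R\ge2$ we show that every tree-like refutation has at least $e^{R(R-2)/(8n)}$ derived inequalities.

The argument has two steps. First, a point that survives $d$ rounds leads to a path in the refutation on which no literal is zero and at least $d$ literals are fractional. Second, at the price of one round, we can move the point so that a $d/(2n)$ fraction of these paths disappear and no new one appears. A point that survives $d+k$ rounds can be moved $k$ times and still have such a path. It must therefore have started with at least $e^{dk/(2n)}$ of them.

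### 1.2 Comparison with earlier proofs

The proof in [11] follows the pattern established for the polynomial calculus [5, 7] and for resolution [3]. One chooses a literal that lies on many long paths and restricts the refutation in both ways. A double induction gives low-rank refutations of the two restricted systems, and these are joined into one.

For matrix cuts this takes several preparations:

- closure of derivations under restriction (Lemma 2.13 of [11]);
- the behavior of the operators on faces (Lemma 3.1);
- the removal of a restriction without loss of rank (Lemma 3.2 and Corollary 3.3);
- the joining step (Lemmas 3.8 and 3.9);
- the equality of rank and variable rank (Lemmas 3.5 and 3.6, Theorem 3.7).

The closest later work that we know is the trade-off of Atserias and Hakoniemi for sums of squares [2]. It has the same structure, and it identifies the joining step as the main difficulty.

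We follow only the branch in which the chosen literal becomes zero. That literal is fractional at our point, so a protection vector always lets us take this branch. The first four items above are then unnecessary, as is the induction on the number of variables. The last item is replaced by the short Lemma 3.2 below.

The ingredients are due to others. Choosing a popular literal is the idea of Clegg, Edmonds and Impagliazzo [5]. Lemma 3.2 adapts the walk in the proof of Theorem 3.7 of [11]; it also records that no literal on the path vanishes. Lemma 2.6 is the protection-matrix description of Lovász and Schrijver [9], essentially in the form of Lemmas 2.21, 2.22 and 3.5 of [11]. Reading protection vectors as conditional expectations is standard (see [14]). We prove Lemma 2.6 in full by extending a positive functional, in the spirit of the duality theorem of [2]. Our contribution is the count in Lemma 3.3, which replaces the recursion on restricted systems.

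One-sided restriction arguments were used earlier for particular formulas whose hardness is known to survive restriction [6, 8]. More recently, Sheshadri [13] proved DAG-like $LS_+$ lower bounds for particular families of formulas, and Pang [10] proved a degree/size relation for resolution over polynomials by counting dimensions. We use none of these results.

### 1.3 Outline

Section 2 gives the definitions and two standard facts, one of which is proved in the Appendix. Section 3 proves the trade-off. Section 4 explains why the argument is specific to refutations.

## 2 Background

Fix $n\ge1$. A *literal* is one of the $2n$ functions $X_i$ and $1-X_i$. A literal $\ell$ *vanishes* at $x\in[0,1]^n$ if $\ell(x)=0$, and is *fractional* at $x$ if $0<\ell(x)<1$. We identify an inequality $g\ge0$ with the affine function $g$, and say that $x$ *violates* $g$ if $g(x)<0$. Throughout, $I$ is a finite set of inequalities that contains every literal.

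The only outside results we need are the Farkas lemma and the extension theorem of M. Riesz [12].

**Fact 2.1.**

1. *(Farkas) If finitely many affine inequalities have no common real solution, then $-1$ is a nonnegative combination of them.*
2. *(Riesz) Let $A$ be a subspace and $C$ a convex cone in a real vector space $V$, with $V=A+C$. A linear functional on $A$ that is nonnegative on $A\cap C$ extends to a linear functional on $V$ that is nonnegative on $C$.*

### 2.1 Matrix cuts

**Definition 2.2.** A *multiplier* is a literal or the constant $1$. An affine function $h$ is a *cut* from the *hypotheses* $g_1,\dots,g_s$, where $s\ge1$ and repetitions are allowed, if

$$h=\sum_{t=1}^s\alpha_t\,g_t\,\ell_t+\sigma \tag{1}$$

modulo the linear span of the polynomials $X_i^2-X_i$. Here each $\alpha_t\ge0$ and each $\ell_t$ is a multiplier. In $LS_+$, the term $\sigma$ is a sum of squares of affine functions. In $LS$ and $LS_0$ it is zero. In $LS_0$, moreover, the variables do not commute.

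The usual definition has only literals as multipliers. Since $g=gX_1+g(1-X_1)$, admitting $1$ leaves rank unchanged, and it can only decrease tree-size. Our theorem therefore applies to the usual definition too.

**Definition 2.3.** A *derivation* from $I$ is a sequence of *lines*. Each line is either *initial*, meaning a member of $I$, or *derived* by a cut from earlier lines. The *size* of a derivation is its number of lines, and its *rank* is the depth of the underlying directed acyclic graph. A *refutation* is a derivation whose last line is $-1$.

A derivation is *tree-like* if each derived line is used in at most one product $g_t\ell_t$. Initial lines may be reused freely. We write $\operatorname{rank}(I)$ for the least rank of a refutation of $I$, and $S_T(I)$ for the least size of a tree-like one.

We always discard lines that do not contribute to the last line. The derived lines of a tree-like derivation then form a tree rooted at the last line. As in Section 3.2 of [11], each edge carries one label, the multiplier of the corresponding product.

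### 2.2 Protection vectors

**Definition 2.4.** Let $G_r$ be the set of inequalities that have a derivation from $I$ of rank at most $r$. Let $P_r$ be the set of points that satisfy all of them. Thus $G_0=I$ and $[0,1]^n\supseteq P_0\supseteq P_1\supseteq\cdots$.

**Lemma 2.5.** *If $r\ge1$ and $P_r=\emptyset$, then $\operatorname{rank}(I)\le r$.*

*Proof.* By compactness of the cube, some finite subset of $G_r$ has no solution. By the Farkas lemma, $-1$ is a nonnegative combination of its members. Each member is a cut from $G_{r-1}$, an initial inequality $g$ being the cut $g\cdot1$. A nonnegative combination of such cuts is again such a cut, so $-1\in G_r$. $\square$

The point $x^\ell$ in the next lemma is a *protection vector*. It should be thought of as $x$ conditioned on $\ell=1$.

**Lemma 2.6.** *(proof in Appendix) Let $r\ge0$ and $x\in P_{r+1}$. There are points $x^\ell\in P_r$, one for each multiplier $\ell$ with $\ell(x)>0$, with the following properties.*

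1. *We have $\ell(x^\ell)=1$. If $\ell(x)=1$, then $x^\ell=x$.*
2. *If $x_i\in\{0,1\}$, then $x^\ell_i=x_i$.*
3. *If $x$ violates a cut (1), whatever the ranks of its hypotheses, then there is a $t$ such that $\ell_t(x)>0$ and $x^{\ell_t}$ violates $g_t$.*

## 3 Tree-size versus rank

We first find one long path, and then show that there are many.

### 3.1 Long paths

**Definition 3.1.** Let $\Gamma$ be a tree-like derivation. For a derived line $v$, let $T_v$ be the set of literals on the path from the root to $v$. We call $v$ *$d$-long at $x$* if no member of $T_v$ vanishes at $x$ and at least $d$ members of $T_v$ are fractional at $x$. Let $L_d(x)$ be the set of these lines.

By part 2 of Lemma 2.6, a literal that is nonzero at $x^\ell$ is nonzero at $x$, and a literal that is fractional at $x^\ell$ is fractional at $x$. Hence

$$L_d(x^\ell)\subseteq L_d(x). \tag{2}$$

**Lemma 3.2.** *If $x\in P_d$ violates the last line of a tree-like derivation $\Gamma$ from $I$, then $L_d(x)\neq\emptyset$.*

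*Proof.* We use induction on the size of $\Gamma$, for all $d$ and $x$ at once. The last line is derived, because $x$ satisfies $I$. If $d=0$, that line is $d$-long.

Let $d\ge1$. Apply Lemma 2.6 to the last inference. It gives a product $g\ell$ such that $\ell(x)>0$ and $x^\ell\in P_{d-1}$ violates $g$. Let $\Gamma'$ be the subderivation of $g$.

If $\ell(x)=1$, then $x^\ell=x\in P_d$. By induction some line is $d$-long at $x$ in $\Gamma'$. It remains so when the edge labeled $\ell$ is added to its path.

Otherwise $\ell$ is fractional at $x$. By induction some line $v$ is $(d-1)$-long at $x^\ell$ in $\Gamma'$. No literal on its path vanishes at $x$. The $d-1$ literals that are fractional at $x^\ell$ are also fractional at $x$, and they differ from $\ell$ because $\ell(x^\ell)=1$. Adding the edge labeled $\ell$ makes $v$ $d$-long at $x$ in $\Gamma$. $\square$

**Lemma 3.3.** *Let $\Gamma$ be a tree-like refutation of $I$, and let $d,k\ge0$ be integers. For every $x\in P_{d+k}$,*

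$$|L_d(x)|\ge e^{dk/(2n)}.$$

*Proof.* Every point violates $-1$, so $L_d(x)\ne\emptyset$ by Lemma 3.2. This settles the cases $d=0$ and $k=0$. We continue by induction on $k$, with $d,k\ge1$.

For each $v\in L_d(x)$, the set $T_v$ contains at least $d$ literals that are fractional at $x$. There are only $2n$ literals. So some literal $m$, fractional at $x$, belongs to $T_v$ for at least a $d/(2n)$ fraction of the lines $v\in L_d(x)$.

Put $y=x^{1-m}\in P_{d+k-1}$. Since $m(y)=0$, none of those lines belongs to $L_d(y)$. The induction hypothesis and (2) give

$$e^{d(k-1)/(2n)}\le|L_d(y)|\le\Big(1-\frac d{2n}\Big)|L_d(x)|\le e^{-d/(2n)}\,|L_d(x)|.\qquad\square$$

### 3.2 The trade-off

It remains to divide the available rounds evenly between $d$ and $k$.

**Theorem 3.4.** *Let $I$ be a system of linear inequalities in $n\ge1$ variables that includes the bounds $0\le X_i\le1$ and has no zero-one solution. In each of $LS_0$, $LS$ and $LS_+$,*

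$$\operatorname{rank}(I)\le3\sqrt{n\ln S_T(I)}.$$

*Moreover, if $R=\operatorname{rank}(I)\ge2$, then every tree-like refutation of $I$ has at least $e^{R(R-2)/(8n)}$ derived lines.*

*Proof.* We first recall why $R\le n$ [9]. Passing from $x$ to $x^\ell$, for a fractional literal $\ell$, lowers the number of fractional coordinates. A point of $P_n$ would thus lead in at most $n$ steps to a zero-one point of $P_0$. So $P_n=\emptyset$, and Lemma 2.5 applies.

Suppose that $R\ge2$. By Lemma 2.5 there is a point $x\in P_{R-1}$. Apply Lemma 3.3 with $d=\lfloor(R-1)/2\rfloor$ and $k=\lceil(R-1)/2\rceil$. Since $dk\ge R(R-2)/4$, the second claim follows.

Write $S=S_T(I)$. If $R\ge18$, the second claim gives

$$n\ln S\ge R(R-2)/8\ge R^2/9.$$

If $R\le17$, then $R\le9\ln(R+1)$; by concavity it suffices to check $R=0$ and $R=17$. Also $S\ge R+1$, because every refutation has depth at least $R$. Together with $R\le n$, this gives $R^2\le9n\ln S$. $\square$

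**Corollary 3.5.** *Under the hypotheses of Theorem 3.4, $S_T(I)\ge e^{\operatorname{rank}(I)^2/(9n)}$. In particular, rank at least $\varepsilon n$, for $\varepsilon>0$, forces tree-size at least $e^{\varepsilon^2n/9}$.*

## 4 Discussion

Lemma 3.3 uses the fact that $\Gamma$ is a refutation in just one way: the last line is still violated after the point has moved. For other derivations this can fail. Suppose that $I$ contains $X_i+X_j\le1$ for all $i<j$, and that the last line is $\sum_iX_i\le1$. Conditioning on $X_1=1$ gives the point $(1,0,\dots,0)$, which satisfies the last line. This is the example with which Pitassi and Segerlind show that the trade-off fails for arbitrary derivations in $LS_0$ and $LS$.

The applications in [11] that invoke the trade-off can use Theorem 3.4 unchanged. The results there on vertex cover and on the ordering principle need further arguments specific to those problems, which we have not reproved.

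## A Proof of Lemma 2.6

*Proof.* Let $V$ be the space of polynomials of degree at most two, modulo the span of the $X_i^2-X_i$. For $LS_0$ the variables do not commute. Let $A\subseteq V$ be the subspace of affine functions. Let $C\subseteq V$ be the convex cone of all right-hand sides of (1) in which every $g_t$ belongs to $G_r$. Every product of two literals lies in $C$, because $I$ contains the literals.

We have $V=A+C$, since $X_iX_j\in C$ and $-X_iX_j=-X_j+(1-X_i)X_j$. Every member of $A\cap C$ lies in $G_{r+1}$, so it is nonnegative at $x$. By the Riesz theorem, evaluation at $x$ extends from $A$ to a linear functional $E$ on $V$ that is nonnegative on $C$.

Suppose that a literal $m$ vanishes at $x$. The numbers $E(X_im)$ and $E((1-X_i)m)$ are nonnegative and sum to $m(x)=0$, so both are zero. The same holds with $m$ on the left. Since the literals span $A$,

$$E(fm)=E(mf)=0\qquad\text{for all }f\in A. \tag{3}$$

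For a multiplier $\ell$ with $\ell(x)>0$, define $x^\ell_i=E(X_i\ell)/\ell(x)$. By linearity,

$$E(f\ell)=\ell(x)\,f(x^\ell)\qquad\text{for all }f\in A. \tag{4}$$

Taking $f\in G_r$ shows that $x^\ell\in P_r$. We check the three properties.

1. Taking $f=\ell$ in (4) gives $\ell(x^\ell)=1$, because $\ell^2=\ell$ in $V$. If $\ell(x)=1$, then $1-\ell$ is either zero or a literal that vanishes at $x$. By (3) and (4), $f(x^\ell)=E(f\ell)=f(x)$ for all $f\in A$, so $x^\ell=x$.

2. If $x_i\in\{0,1\}$, one of the two literals of $X_i$ vanishes at $x$. Call it $m$. By (3) and (4), $\ell(x)\,m(x^\ell)=E(m\ell)=0$, so $x^\ell_i=x_i$.

3. Apply $E$ to (1). We have $E(\sigma)\ge0$, and by (3) the products with $\ell_t(x)=0$ contribute nothing. By (4),
$$0>h(x)\ge\sum_{t:\ \ell_t(x)>0}\alpha_t\,\ell_t(x)\,g_t(x^{\ell_t}).$$
Some term of this sum is negative, and its index is the required $t$. $\square$
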